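# The Exact Price of Knowledge in Optimization with Relaxation and its Consequences for Support Vector Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Campi and Garatti (2021) proved that the risk of a convex program with relaxed constraints approaches its complexity divided by the sample size $N$. A reliable solution must therefore leave most observations without effect, which they call the *price of knowledge*. We determine this price, with its constant. Suppose that the best of $M$ candidate decisions has error $\epsilon$, where $\ln N\ll\ln M\ll N$. For every $v\in[\epsilon,1]$, the smallest worst-case excess error of a convex program of complexity $vN$ is $(1+o(1))\sqrt{2\epsilon(1-\epsilon)\ln M/(vN)}$. This is what an unrestricted learner obtains from only $vN$ observations. The lower bound covers all convex programs in all vector spaces. It is attained with two optimization variables and a randomized decision, and for $v=\epsilon$ the risk of that program is exactly its probability of error. Randomization is necessary: for deterministic tubes, balls and halfspaces in $\mathbb R^d$, the best attainable risk exceeds the optimal error by order $(d/N)^{1/3}$.

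**Keywords:** optimization with relaxation, scenario approach, risk quantification, minimax lower bounds, support vector machines

## 1 Introduction

Given scenarios $\delta_1,\dots,\delta_N$, optimization with relaxation solves

$$
\min_{x\in\mathcal X,\ \xi_i\ge0}\ c(x)+\rho\sum_{i=1}^N\xi_i\qquad\text{subject to: }\ f(x,\delta_i)\le\xi_i,\quad i=1,\dots,N. \tag{1}
$$

Two probabilities are attached to its solution $x^*$:

(i) the *error*, which is the probability that the decision described by $x^*$ fails on a new case;

(ii) the *risk* $V(x^*)$, where $V(x)=\mathbb P\{\delta:f(x,\delta)>0\}$.

The user cares about the first, and the theory of Campi and Garatti (2021), hereafter [CG], evaluates the second. Let the *complexity* $s^*$ be the number of scenarios with $f(x^*,\delta_i)\ge0$. Under the assumptions recalled in Section 2, Theorems 1 and 2 of [CG] give

$$
\mathbb P^N\{\underline\epsilon(s^*)\le V(x^*)\le\overline\epsilon(s^*)\}\ge1-\beta, \tag{2}
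$$

where, for fixed $\beta$, both endpoints are within $O(\ln N/\sqrt N)$ of $s^*/N$. Thus $V(x^*)-s^*/N\to0$ in probability, uniformly over programs and distributions.

**Example 1 (Support Vector Machines - SVM).** Here $f=1-y(\langle w,u\rangle-b)$. Correctly classified points inside the margin are violations, so (2) bounds the error from above only. ⋆

**Example 2 (Support Vector Regression and Data Description - SVR, SVDD).** Here a violation is a point outside a tube or a ball, so risk and error coincide. However, (2) does not compare the error with that of the best tube or ball of the same size. ⋆

Since (2) already locates the risk accurately, a substantially smaller bound on the risk has to come from a better program. We ask how much can be gained if $\mathcal X$, $c$ and $f$ may be chosen freely.

Remark 4 of [CG] points to an obstacle. When the risk is small, the solution can be rebuilt from a small fraction of the data. It is not evident that this costs anything, because that fraction is selected after all the data have been examined. A subsample of size $N/100$ has ample room to encode the best of $e^{o(N)}$ candidates. We show that convex programs cannot exploit this freedom.

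### 1.1 Earlier results

The link between risk and complexity was developed in Campi and Garatti (2018) and Garatti and Campi (2022), and was extended to compression schemes in Campi and Garatti (2023). Its accuracy is now well understood. Garatti and Campi (2026) reduce the upper margin to $O(1/\sqrt N)$. Paccagnan and Tirlea (2026) prove that the compression upper bound is tight. Calafiore (2026) finds the exact worst-case failure probability of nondecreasing upper bounds for LP-type rules, and represents such rules on any finite list by linear programs. These results compare the risk with the complexity. Our comparison is with the best available decision.

Less is known about that comparison. Steinwart (2003) shows that the fraction of support vectors of a suitably regularized Gaussian SVM tends to twice the Bayes error. Bartlett and Tewari (2007) treat a family of convex margin losses. Campi and Garatti (2023) observe that stable compression schemes which minimize the empirical error can require size of order $\sqrt{dN}$ in VC dimension $d$. None of these results limits what an arbitrary program (1) can learn with a complexity proportional to $N$.

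The nearest analogue is label-efficient prediction (Cesa-Bianchi, Lugosi and Stoltz, 2005), where $m$ queries give average regret of order $\sqrt{\ln M/m}$. There, each query is made before its outcome is seen. Program (1) has no such restriction, and a different argument is needed.

### 1.2 Contributions of this paper

**(a)** Every procedure that retains observations round by round is a program of the form (1). When each observation is summarized in finitely many ways, two variables suffice (Theorem 1). This yields a program that learns at the optimal rate and for which (2) is a two-sided interval for the error itself (Theorem 2).

**(b)** We prove a matching lower bound for all convex programs, with the same leading constant (Theorem 3 and Corollary 4).

**(c)** For deterministic decisions the optimal rate is slower, even after tuning among exponentially many programs (Theorem 5). Section 3 applies the results to support vector methods.

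## 2 What Can Be Learned at a Given Complexity

Observations $\omega$ have an unknown distribution $P$. Each decision $h$ in a class $\mathcal H$ has an error set $E_h$ and error $R(h)=P(E_h)$, and we put $R_{\min}=\inf_hR(h)$. A randomized decision is a distribution $Q$ on $\mathcal H$, and $R(Q)$ is the $Q$-average of $R(h)$.

Following the heating device in Appendix C of [CG], we allow the program to use auxiliary randomness. As in [CG], measurability is taken for granted.

**Assumption 1 (setup).** $\mathcal X$ is a convex subset of a vector space, $c$ and $f(\cdot,\delta)$ are real-valued and convex, and $\rho>0$. The scenarios $\delta=(\omega,z)$ are i.i.d. with law $\mathbb P$, where $z=(z_0,z_1,z_2)$ is uniform on $(0,1)^3$ and independent of $\omega$. ⋆

**Assumption 2 (existence and uniqueness).** For every finite list of scenarios, including the empty one, the minimum in (1) is attained. A single minimizer is selected by successively minimizing fixed convex functionals $t_1,t_2,\dots$ ⋆

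**Assumption 3 (non-accumulation).** $\mathbb P\{f(x,\delta)=0\}=0$ for every $x$. ⋆

A *design* is a program satisfying these assumptions, together with a map that turns its solution into a randomized decision $Q^*$. It may depend on $N$ and $\mathcal H$, and it may ignore $z$. The lower bounds below hold for any fixed law of $z$.

We say that $x$ *covers* $Q$ if $R(Q)\le V(x)$ for every $P$. A design is *safe* if $x^*$ always covers $Q^*$, and *exact* if $R(Q^*)=V(x^*)$ always. Thus SVM is safe, while SVR and SVDD are exact.

Our constructions use the following procedures.

**Definition (retention scheme).** The scenario space is partitioned into rounds $\Delta_1,\dots,\Delta_T$. Each scenario has a *type*, which determines its round. A *record* $\nu$ is a finite multiset of types, and $\nu_{<t}$ is its part from rounds before $t$. A retention scheme specifies sets $K_t(\nu_{<t})\subseteq\Delta_t$, and we write $K(\nu)=\bigcup_tK_t(\nu_{<t})$. For $t=1,\dots,T$, the scheme adds to its record the types of the data that fall in $K_t(\nu_{<t})$. The final record $\nu^*$ therefore lists the types of exactly the data in $K(\nu^*)$. Types and retention do not depend on $z_0$. ⋆

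**Theorem 1 (representation).** For every retention scheme and every $N$, there is a program satisfying Assumptions 1–3 for all $P$, with distinct points $x_\nu$ indexed by the records of size at most $N$, such that:

(i) for every data set of size $N$, the solution is $x_{\nu^*}$;

(ii) $f(x_\nu,\delta)>0$ for $\delta\in K(\nu)$, and $f(x_\nu,\delta)<0$ otherwise.

If there are finitely many types, one can take $\mathcal X=\mathbb R^2$. ⋆

**Proof.** See Appendix A. ∎

For $\epsilon\in(0,1)$ and $v\in(0,1]$, define

$$
\Gamma_N(v)=\sqrt{\frac{2\epsilon(1-\epsilon)\ln M}{vN}}.
$$

In asymptotic statements, $N\to\infty$ and the class may vary with $N$.

**Theorem 2 (attainable accuracy).** Let $|\mathcal H|=M\ge2$.

(i) For every $N$ there is an exact design with $\mathcal X=\mathbb R^2$ such that, for every $P$,

$$
\mathbb E\,V(x^*)=\mathbb E\,R(Q^*)\le R_{\min}+\sqrt{\frac{2\ln M}{N}}+\frac1N.
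$$

(ii) Fix $\epsilon\in(0,1)$ and $v\in[\epsilon,1]$, and let $\ln M=o(N)$. There are safe designs with $\mathcal X=\mathbb R^2$, exact when $v=\epsilon$, such that, uniformly over all $P$ with $R_{\min}=\epsilon$, we have $s^*/N\to v$ in probability and

$$
\mathbb E\,R(Q^*)\le\epsilon+(1+o(1))\,\Gamma_N(v).\qquad\star
$$

**Proof.** See Appendix B. ∎

The main result is that no program does better, however many variables it has.

**Theorem 3 (the price of knowledge).** Fix $\epsilon,\kappa\in(0,1)$ and $v\in(0,1]$, and suppose that

$$
\frac{\ln M}{\ln N}\to\infty,\qquad\frac{\ln M}{N}\to0. \tag{3}
$$

There are classes of $M$ decisions and distributions $P_1,\dots,P_M$, each with $R_{\min}=\epsilon$, such that, uniformly over all designs,

$$
\frac1M\sum_{j=1}^M\mathbb P_j^N\big\{s^*\le vN\ \text{ and }\ R(Q^*)\le\epsilon+\kappa\,\Gamma_N(v)\big\}\longrightarrow0 .
$$

Neither safety nor Assumption 3 is needed. ⋆

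**Proof.** See Appendix C. ∎

Any learning algorithm can be run by a one-round scheme that retains everything. The case $v=1$ therefore recovers the minimax excess error $\Gamma_N(1)$ of unrestricted learning. For general $v$, the same formula holds with $N$ replaced by $vN$. In the worst case, *a solution of complexity $s^*$ is worth $s^*$ observations*.

**Corollary 4 (the smallest certifiable risk).** Under (3), for fixed $\epsilon\in(0,1)$,

$$
\sup_{|\mathcal H|=M}\ \inf_{\text{safe designs}}\ \sup_{P:\,R_{\min}=\epsilon}\big(\mathbb E\,V(x^*)-\epsilon\big)=(1+o(1))\sqrt{\frac{2(1-\epsilon)\ln M}{N}} .\qquad\star
$$

**Proof.** The upper bound is Theorem 2(ii) with $v=\epsilon$. For the lower bound, fix $\kappa<1$ and choose $v\in(\epsilon,1]$ with $\kappa_1:=\kappa\sqrt{v/\epsilon}<1$. Suppose that $V(x^*)\le\epsilon+\kappa\Gamma_N(\epsilon)$. Safety gives $R(Q^*)\le\epsilon+\kappa_1\Gamma_N(v)$, and (2) gives $s^*\le vN$ outside an event of vanishing probability. By Theorem 3, this happens with vanishing average probability. Since $V(x^*)\ge\epsilon$ always, the claim follows on letting $\kappa\to1$. ∎

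**Remark 1 (low dimension does not help).** Theorem 1 also limits improvements of (2) itself. Let $I(0),\dots,I(N)$ be closed intervals, and assign a scenario to round $\lceil Tz_1\rceil$. Retain everything until the first $t\ge0$ at which the number $k$ retained so far satisfies $t/T\notin I(k)$, and retain nothing afterwards. On stopping, $V(x^*)=t/T$ and $s^*=k$. Letting $T$ increase through powers of two gives

$$
\sup_{\mathcal X=\mathbb R^2}\mathbb P^N\{V(x^*)\notin I(s^*)\}\ \ge\ \Pr\big\{\exists u\in[0,1]:u\notin I(\#\{i:U_i\le u\})\big\},
$$

where $U_1,\dots,U_N$ are independent uniform variables. Any interval valid for two-variable programs is thus a simultaneous confidence band for a distribution function. Calafiore (2026) obtains the one-sided analogue for hard constraints, with a number of variables that grows with the complexity. ⋆

### 2.1 Deterministic decisions and discussion

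To show that the randomization in Theorem 2 is necessary, we use a geometric condition.

**Assumption 4 ($d$ conflicting pairs).** There are disjoint cells $\Omega_0$ and $\Omega_{j,\pm}$, $j=1,\dots,d$, carrying probability measures $\mu_0$ and $\mu_{j,\pm}$, such that:

(i) for each $\sigma\in\{\pm\}^d$, some $h_\sigma\in\mathcal H$ makes no error on $\Omega_0\cup\bigcup_j\Omega_{j,\sigma_j}$;

(ii) if $\mu_0(E_h)<1/3$, then $E_h$ contains at least one whole cell of each pair. ⋆

**Theorem 5 (deterministic decisions).** (i) For each $\kappa\in(0,1)$ there is $a>0$, depending only on $\kappa$, with the following property. Under Assumption 4, if $0<\epsilon\le1/10$ and $N\ge d/\epsilon$, there are distributions $P_\sigma$ with $R_{\min}=R(h_\sigma)=\epsilon$ for which every program satisfying Assumptions 1–3 obeys

$$
2^{-d}\sum_\sigma\mathbb P_\sigma^N\Big\{x^*\text{ covers some }h\in\mathcal H\ \text{ and }\ V(x^*)\le\epsilon+a\Big(\frac{d\epsilon^2}{N}\Big)^{1/3}\Big\}\le\frac54\,2^{-\kappa d}.
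$$

(ii) If $\mathcal H$ is countable and its error sets have VC dimension at most $D\ge1$, some safe design with deterministic decisions has $\mathbb E\,V(x^*)\le R_{\min}+C(D/N)^{1/3}$ for every $P$, with $C$ an absolute constant. ⋆

**Proof.** See Appendix D. ∎

On the distributions in (i), Theorem 2 applied to the $2^d$ decisions $h_\sigma$ gives excess risk $O(\sqrt{d/N})$. Randomization therefore changes the exponent.

By a union bound, selecting among $p$ programs, as one does with the cost-risk plot of [CG], multiplies the right-hand side in (i) by at most $p$. The exponent is sharp, since one of the $2^d$ constant designs $h_\sigma$ is optimal.

Corollary 4 can also be compared with bounds based on the size of the class. Bernstein's inequality and a union bound certify empirical error minimization at the level $\epsilon+(1+o(1))\Gamma_N(1)$. In the worst case, a safe convex program needs $1/\epsilon$ times as much data for its risk to reach that level. At $\epsilon=0.01$ the factor is one hundred. No refinement of (2) can remove it, because it concerns $V(x^*)$ itself.

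These are worst-case statements. Corollary 4 and Theorem 5 concern certificates that bound the error by the risk, and do not restrict validation on separate data. The programs of Theorem 1 have very large descriptions and coefficients, so they establish attainability without providing efficient algorithms.

## 3 Application to Support Vector Methods

We verify Assumption 4 for the decisions produced by the three methods of [CG]. Each cell carries the uniform distribution, so the resulting $P_\sigma$ satisfy the corresponding regularity assumption of that paper.

### 3.1 Support Vector Regression - SVR

Let $\mathcal H$ consist of the tubes $|y-\langle w,u\rangle-b|\le\gamma$, with $u\in\mathbb R^d$ and $\gamma\le1$. Take $\Omega_0=\{0\}\times[-1,1]$ and $\Omega_{j,\pm}=\{e_j\}\times(\pm[2,3])$. The choice $w=5\sigma/2$, $b=0$, $\gamma=1$ gives (i). No tube meets both cells of a pair, which gives (ii).

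### 3.2 Support Vector Data Description - SVDD

Let $\mathcal H$ consist of the balls of radius at most one in $\mathbb R^d$. Choose $\ell>1$ with $\ell^2(1-\frac{3}{4d})<1$. Take as cells sufficiently small balls around $0$ and $\pm\ell e_j$. The point $\ell\sigma/(2d)$ is at distance less than one from $0$ and from every $\ell\sigma_je_j$, which gives (i). The two cells of a pair are more than two apart, which gives (ii).

### 3.3 Support Vector Machines - SVM

Let $\mathcal H$ consist of the classifiers that predict $1$ exactly when $\langle w,u\rangle>b$. Writing $B(u,r)$ for a ball, take

$$
\Omega_0=B\big(0,\tfrac1{4\sqrt d}\big)\times\{-1\},\quad\Omega_{j,+}=B(e_j,r)\times\{1\},\quad\Omega_{j,-}=B(2e_j,r)\times\{-1\},
$$

with $r$ small. The choice $w_j=\mathbf 1\{\sigma_j=+\}$, $b=1/2$ gives (i).

Suppose a classifier is correct at an input $u$ of $\Omega_{j,+}$ and at an input $u'$ of $\Omega_{j,-}$. It then predicts $1$ at $2u-u'$, which lies within $3r$ of the origin. For small $r$, it therefore errs on at least a third of $\Omega_0$. This gives (ii).

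**Theorem 6 (tubes, balls and halfspaces).** Consider any of these three classes, and the distributions satisfying the corresponding regularity assumption of [CG]. For $N\ge10d$, the minimax value of $\mathbb E\,V(x^*)-R_{\min}$ over safe designs with deterministic decisions lies between two absolute positive constants times $(d/N)^{1/3}$. ⋆

**Proof.** Apply Theorem 5(i) with $\kappa=1/2$ and $\epsilon=1/10$. Its right-hand side is below $0.9$, and $V(x^*)\ge R_{\min}$ always. For the upper bound, the regularity assumptions give the decision boundaries probability zero, so rational parameters achieve the same $R_{\min}$. Each class has VC dimension $O(d)$, and Theorem 5(ii) applies. ∎

For classification, the sharp lower bound extends to classifiers outside the class, and so to SVM with any kernel.

**Theorem 7 (arbitrary classifiers).** Assume (3), and fix $v\in(0,1]$ and $\kappa\in(0,1)$. There are $M$ distributions on $\{\pm1\}^M\times\{\pm1\}$, each with a single coordinate as its Bayes classifier, for which the following holds. Uniformly over programs satisfying Assumptions 1 and 2, and over possibly randomized classifiers determined by $x^*$, the average probability that $s^*\le vN$ and the error is within $\kappa\sqrt{\ln M/(2vN)}$ of the Bayes error tends to zero. ⋆

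**Proof.** See Appendix C. ∎

## Appendix A. Proof of Theorem 1

*Encoding the records.* Put $n=N+1$. We assign to each scenario a weight $w(\delta)$ in a Hilbert space $\mathcal W$, depending only on its type.

- With finitely many types, take $\mathcal W=\mathbb R$. Number the types $1,2,\dots$ so that later rounds receive smaller numbers, and give type $i$ the weight $(4n)^i$.
- Otherwise, let $\mathcal W$ have an orthonormal basis indexed by the types. A type from round $t$ receives $(4n)^{T-t}$ times its basis vector.

For a record $\nu$ of size at most $N$, let $\theta_\nu$ be the sum of its weights. Distinct records have distinct codes $\theta_\nu$. Let $W_t\ge1$ be the largest norm of a weight in round $t$. For $\delta\in\Delta_t$,

$$
0\le\langle w(\delta),\theta_\nu-\theta_{\nu_{<t}}\rangle\le NW_t^2 .
$$

Moreover,

$$
\nu_{<t}\ne\nu'_{<t}\quad\Longrightarrow\quad\|\theta_\nu-\theta_{\nu'}\|\ge3nW_t. \tag{4}
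$$

In the scalar case, let $i$ be the largest type whose multiplicities differ. It belongs to a round before $t$, and the distance is at least $(4n)^i-N(4n)^{i-1}\ge3nW_t$. In the other case, some coordinate differs by at least $4nW_t$.

*The program.* Let $x=(x_1,x_2)\in\mathcal W\times\mathbb R$, $\rho=1$, and $x_\nu=(\theta_\nu,\|\theta_\nu\|^2)$. For $\delta\in\Delta_t$, define

$$
\begin{aligned}
a(\nu,\delta)&=2NW_t^2-2\langle w(\delta),\theta_\nu-\theta_{\nu_{<t}}\rangle\ \in[0,2NW_t^2],\\
\ell_{\nu,\delta}(x)&=a(\nu,\delta)-2\langle w(\delta),x_1-\theta_\nu\rangle-\tfrac1n\big(x_2-2\langle\theta_\nu,x_1\rangle+\|\theta_\nu\|^2\big),\\
f(x,\delta)&=z_0+\max\Big\{-1,\ \sup_{\nu:\,\delta\in K(\nu)}\ell_{\nu,\delta}(x)\Big\},\\
c(x)&=\max\{x_2,\ 2\|x_1\|^2-x_2\}=\|x_1\|^2+\big|x_2-\|x_1\|^2\big| .
\end{aligned}
$$

The functions $\ell_{\nu,\delta}$ are affine with uniformly bounded coefficients, so $f(\cdot,\delta)$ is convex and continuous. The cost is convex, continuous and coercive. A minimizer therefore exists for every sample size, and minimizing $\|x\|^2$ breaks any tie. The additive term $z_0$ gives Assumption 3.

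*Proof of (ii).* Fix $\nu$ and $\delta\in\Delta_t$. For another record $\nu'$, put $D=\|\theta_\nu-\theta_{\nu'}\|$. If $\nu'_{<t}=\nu_{<t}$, then

$$
\ell_{\nu',\delta}(x_\nu)=a(\nu,\delta)-D^2/n .
$$

If $\nu'_{<t}\neq\nu_{<t}$, then (4) gives

$$
\ell_{\nu',\delta}(x_\nu)\le2NW_t^2+2W_tD-D^2/n\le2NW_t^2-W_tD\le-1 .
$$

Whether $\delta$ belongs to $K(\nu')$ depends only on $\nu'_{<t}$. Hence $f(x_\nu,\delta)=z_0-1<0$ when $\delta\notin K(\nu)$. When $\delta\in K(\nu)$, the supremum is attained at $\nu$, and $f(x_\nu,\delta)=z_0+\ell_{\nu,\delta}(x_\nu)>0$.

*Proof of (i).* Let $I$ index the retained data. Put $s=|I|<n$ and $\theta=\theta_{\nu^*}=\sum_{i\in I}w(\delta_i)$. After eliminating the $\xi_i$, the objective is at least

$$
c(x)+\sum_{i\in I}\big(z_{0,i}+\ell_{\nu^*,\delta_i}(x)\big),
$$

with equality at $x_{\nu^*}$ by the preceding paragraph. With $e=x_2-\|x_1\|^2$, this expression equals

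$$
\text{constant}+\Big(1-\frac sn\Big)\|x_1-\theta\|^2+|e|-\frac sn\,e .
$$

Its only minimizer has $x_1=\theta$ and $e=0$, which is $x_{\nu^*}$. ∎

## Appendix B. Proof of Theorem 2

We use exponential weights with importance weighting, as in Auer et al. (2002). The output averages the iterates, as in progressive validation (Blum, Kalai and Langford, 1999).

*The scheme.* Fix $\gamma\in[0,1]$, $\eta>0$ and $T=3N^3$. A scenario belongs to round $\lceil Tz_1\rceil$. Its type consists of its round and its error pattern $e_h=\mathbf 1\{\omega\in E_h\}$, $h\in\mathcal H$.

Start with $Q_1$ uniform. In round $t$, put

$$
q=\sum_hQ_t(h)e_h,\qquad p=\gamma+(1-\gamma)q\ \ge q,
$$

and retain the scenario if $z_2<p$. To obtain $Q_{t+1}$, multiply $Q_t(h)$ by $\exp(-\eta e_h/p)$ for each scenario retained in that round, and normalize. Output $Q^*=T^{-1}\sum_{t\le T}Q_t$.

Theorem 1 turns this scheme into a design in $\mathbb R^2$ with

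$$
V(x^*)=\gamma+(1-\gamma)R(Q^*). \tag{5}
$$

The design is safe, and it is exact when $\gamma=0$.

*Reduction to single updates.* Sort the data by $z_1$. Let $\tilde Q_0,\dots,\tilde Q_N$ be the iterates obtained by processing them one at a time, and put

$$
\bar R=\frac1{N+1}\sum_{i=0}^N\mathbb E\,R(\tilde Q_i).
$$

The sorted pairs $(\omega,z_2)$ are i.i.d. They are independent of the $N+1$ spacings of the $z_1$-values, each of which has mean $1/(N+1)$.

Except with probability at most $N^2/(2T)$, no round contains two scenarios. The weight of $\tilde Q_i$ in $Q^*$ is then within $1/T$ of the corresponding spacing. Therefore

$$
\mathbb E\,R(Q^*)\le\bar R+\frac{N+1}T+\frac{N^2}{2T}\le\bar R+\frac1N. \tag{6}
$$

*The potential.* Let $Z$ be the average of the unnormalized weights, initially equal to one. A retention changes $\ln Z$ by $\psi(\eta/p)$, where $\psi(a)=\ln(1-q+qe^{-a})$.

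For $a\ge0$ we have $\psi(a)\le-qa+qa^2/2$. Also $1-q+qe^{-a}\ge e^{-qa}$, so for $0\le a\le\eta/p$,

$$
\psi''(a)=\frac{q(1-q)e^{-a}}{(1-q+qe^{-a})^2}\le q(1-q)e^{qa}\le q(1-q)e^\eta .
$$

Averaging over $z_2$, the change in $\ln Z$ is thus at most

$$
-\eta q+\frac{\eta^2}2\min\{1,e^\eta G(q)\},\qquad G(q)=\frac{q(1-q)}{\gamma+(1-\gamma)q},
$$

where $G(q)=1-q$ if $\gamma=0$. The function $G$ is concave. This is clear for $\gamma\in\{0,1\}$, and otherwise $G=(1+\gamma-p-\gamma/p)/(1-\gamma)^2$.

Run $N+1$ updates, the last on a fictitious independent scenario. The quantity $e_h\mathbf 1\{z_2<p\}/p$, taken as zero if $p=0$, has conditional mean $R(h)$. Indeed, all weights are positive, so $p=0$ forces $e_h=0$. Hence $\mathbb E\ln Z\ge-\ln M-\eta(N+1)R_{\min}$ at the end. Summing the changes and applying Jensen's inequality yields

$$
\bar R\le R_{\min}+\frac{\ln M}{\eta N}+\frac\eta2\min\{1,e^\eta G(\bar R)\}. \tag{7}
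$$

Part (i) follows from (5)–(7) with $\gamma=0$ and $\eta=\sqrt{2\ln M/N}$.

For (ii), choose $\gamma=(v-\epsilon)/(1-\epsilon)$, so that $G(\epsilon)=\epsilon(1-\epsilon)/v$. Take $\eta=\sqrt{2\ln M/(NG(\epsilon))}$, which tends to zero. Inequality (7) first gives $\bar R\to\epsilon$, and then $\bar R-\epsilon\le(1+o(1))\Gamma_N(v)$. Since $R(Q^*)\ge\epsilon$, we also have $R(Q^*)\to\epsilon$ in probability. Finally, (5) and (2) give $s^*/N\to v$. ∎

## Appendix C. Proof of Theorems 3 and 7

### Preliminary facts

For a list $B$ of scenarios, let $x^*(B)$ be its solution and put $A(B)=\{\delta:f(x^*(B),\delta)\ge0\}$. The *support list* of a data set $D$ consists of its elements in $A(D)$, and has length $s^*$. Let $\mathcal S_k$ be the set of lists $B$ of length $k$ contained in $A(B)$.

The following decomposition is standard in scenario theory (Garatti and Campi, 2022). We include its proof in the form needed here.

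**Lemma 8.** Under Assumptions 1 and 2, the support list has the same solution as the data. Up to ordering, its law is

$$
\binom Nk\,\mathbb P\big(A(B)^c\big)^{N-k}\,\mathbb P^k(\mathrm dB),\qquad B\in\mathcal S_k,\quad0\le k\le N. \tag{8}
$$

**Proof.** Let $B$ be a sublist of $D$, and suppose $f(x,\delta)<0$ for all $\delta\in D\setminus B$. We claim that

$$
x=x^*(B)\iff x=x^*(D). \tag{9}
$$

Compare points lexicographically by the objective and then by $t_1,t_2,\dots$. If $x'$ beats $x$ for one of the two lists, convexity shows that $x+\lambda(x'-x)$ does so for every $\lambda\in(0,1]$. For small $\lambda$, the omitted constraints remain negative, again by convexity. The two objectives then agree at both points, so $x$ is beaten for the other list as well. This proves (9).

Thus $B$ is the support list of $D$ exactly when $B\subseteq A(B)$ and all the remaining data lie outside $A(B)$. Summing over the index sets of $B$ gives (8). ∎

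### The main estimate

Let $\epsilon_N\to\epsilon\in(0,1)$ and $g=\kappa'\Gamma_N(v)$, with $\kappa'\in(0,1)$ fixed. For $J\subseteq\{1,\dots,M\}$, let $P_J$ be the law on $\{0,1\}^M$ whose coordinates $\omega^i$ are independent, with mean $\epsilon_N$ for $i\in J$ and mean $\pi=\epsilon_N+g$ otherwise. Write $P_j=P_{\{j\}}$.

**Proposition 9.** Assume (3) and fix $C$. Uniformly over programs satisfying Assumptions 1 and 2, and over maps assigning to $x$ a set $\mathcal L(x)$ of at most $C$ indices,

$$
\frac1M\sum_j\mathbb P_j^N\{s^*\le vN,\ j\in\mathcal L(x^*)\}\to0 .
$$

The idea is that a short support list remains about as likely when several further good coordinates are planted at random. A program that found one good coordinate would then have to find each of them, and $\mathcal L$ is too small for that.

**Proof.** Fix $r\ge2$. Form $r$ disjoint blocks of $m=\lfloor M/r\rfloor$ indices. The fewer than $r$ remaining indices do not affect the limit. Fix an index $j$ in one of the blocks, and call the other blocks *foreign*. All estimates below are uniform in $j$ and in the program.

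Put

$$
\phi_i=\frac{\omega^i-\pi}{\sqrt{\pi(1-\pi)}},\qquad\alpha=\frac g{\sqrt{\pi(1-\pi)}},\qquad L_i(B)=\prod_{\delta\in B}\big(1-\alpha\phi_i(\delta)\big).
$$

The factor $1-\alpha\phi_i$ is the likelihood ratio for lowering the mean of coordinate $i$ from $\pi$ to $\epsilon_N$. For large $N$ we have $\alpha\le1$.

*Step 1: an estimate for all short sublists.* We show that, with $\mathbb P_j^N$-probability tending to one,

$$
\frac1m\sum_{i\in\text{block}}\min\{L_i(B),M^{\kappa'}\}\ge1-o(1) \tag{10}
$$

for every foreign block and every sublist $B$ of length at most $vN$. The argument follows the strong soft-covering method of Goldfeld, Cuff and Permuter (2016).

Fix the index set of $B$. Under $P_{\{i,j\}}$, the variable $\ln L_i(B)$ has mean at most

$$
vN\,\frac{(1+o(1))\,g^2}{2\epsilon(1-\epsilon)}=(\kappa'^2+o(1))\ln M
$$

and variance $O(Ng^2)=O(\ln M)$. Since $\kappa'^2<\kappa'$, Chebyshev's inequality gives

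$$
\mathbb E_j\min\{L_i(B),M^{\kappa'}\}\ge\mathbb P^N_{\{i,j\}}\{L_i(B)\le M^{\kappa'}\}\ge1-O(1/\ln M).
$$

Under $P_j$, the terms in (10) are i.i.d. and nonnegative, with second moment at most $M^{\kappa'}$. The lower-tail Chernoff bound shows that their average falls $1/N$ below its mean with probability at most $\exp(-m/(2N^2M^{\kappa'}))$. By (3), $m/M^{\kappa'}$ exceeds every power of $N$. A union bound over the $2^N$ index sets and the blocks proves (10).

*Step 2: the strictly satisfied region.* Suppose the support list $B$ omits $\delta_l$ and that $\mathbb P_j(A(B)^c)<N^{-2}$. By (9), deleting $\delta_l$ leaves the solution unchanged. Thus $\delta_l$ falls in a set of probability less than $N^{-2}$ that is determined by the other data. Summing over $l$, this has probability at most $1/N$.

Call a list $B$ of length $k\le vN$ *regular* if it satisfies (10) and either $k=N$ or $\mathbb P_j(A(B)^c)\ge N^{-2}$. By Steps 1 and 2, the probability that the support list has length at most $vN$ and is not regular tends to zero.

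*Step 3: planting further coordinates.* Let $J$ consist of $j$ and one index from each foreign block. By (8), the likelihood ratio of the support list under $P_J$ against $P_j$ is

$$
\Lambda_J(B)=\left(\frac{\mathbb P_J(A(B)^c)}{\mathbb P_j(A(B)^c)}\right)^{N-k}\prod_{i\in J\setminus\{j\}}L_i(B),
$$

where the first factor is one if $k=N$.

Fix a regular $B$. The products $\phi_I=\prod_{i\in I}\phi_i$, for $j\notin I$, are orthonormal under $\mathbb P_j$. Put $b_I=\mathbb E_j[\mathbf 1_{A(B)^c}\phi_I]$, so that $\sum_Ib_I^2\le1$ by Bessel's inequality. Let $F$ be the union of all sets $I$ with $1\le|I|\le r$ and $|b_I|>N^{-4}$. Then $|F|\le rN^8$.

If $J\setminus\{j\}$ avoids $F$, expanding the density gives

$$
\big|\mathbb P_J(A(B)^c)-\mathbb P_j(A(B)^c)\big|=\Big|\sum_{\emptyset\ne I\subseteq J\setminus\{j\}}(-\alpha)^{|I|}b_I\Big|\le2^rN^{-4}.
$$

The first factor in $\Lambda_J(B)$ is then at least $(1-2^rN^{-2})^N=1-o(1)$.

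Removing the indices in $F$ lowers each average in (10) by at most $rN^8M^{\kappa'}/m=o(1)$. The sum of $\prod_iL_i(B)$ over the sets $J$ avoiding $F$ factorizes over the blocks. Consequently,

$$
\frac1{m^{r-1}}\sum_{J\ni j}\Lambda_J(B)\ge1-o(1)
$$

for every regular $B$.

*Step 4: counting.* Integrate the last inequality over the regular lists with $j\in\mathcal L(x^*(B))$. This gives

$$
\mathbb P_j^N\{s^*\le vN,\ j\in\mathcal L(x^*)\}\le\frac1{m^{r-1}}\sum_{J\ni j}\mathbb P_J^N\{j\in\mathcal L(x^*)\}+o(1).
$$

Now average over $j$. On the right, this amounts to choosing $J$ with one uniform index per block, drawing the data from $P_J$, and then choosing $j$ uniformly in $J$. The resulting probability is at most $C/r$. Since $r$ is arbitrary, the proposition follows. ∎

### Conclusion of the proofs

Choose $\kappa'\in(\kappa,1)$ and put $a=1-\kappa/\kappa'$.

For Theorem 3, take $\epsilon_N=\epsilon$ and let decision $i$ err when $\omega^i=1$. Under $P_j$, we have $R(Q)=\epsilon+g(1-Q(j))$. An excess error of at most $\kappa\Gamma_N(v)$ therefore requires $Q^*(j)\ge a$. At most $1/a$ indices have such weight, so Proposition 9 applies.

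For Theorem 7, take $\epsilon=1/2$ and $\epsilon_N=1/2-g$. Draw an independent fair label $y$, treated as part of the heating variable, and put $u^i=y(1-2\omega^i)$. Under $P_j$, the input $u$ is uniform and $\mathbb E[y\mid u]=2gu^j$. A classifier with mean prediction $\chi(u)\in[-1,1]$ has excess error $g(1-\mathbb E[u^j\chi(u)])$. By Bessel's inequality, at most $a^{-2}$ indices satisfy $\mathbb E[u^j\chi(u)]\ge a$. Proposition 9 applies again. ∎

## Appendix D. Proof of Theorem 5

The lower bound uses a change of intensity for Poisson stopping sets (compare Zuyev, 1999) and a Chernoff bound based on product moments (compare Impagliazzo and Kabanets, 2010). The exponent $1/3$ is familiar from prediction with costly observations (Cesa-Bianchi, Lugosi and Stoltz, 2006).

*The distributions.* Put $\lambda=N\epsilon/d\ge1$ and $t=\lambda^{-1/3}$, so that $\epsilon t=(d\epsilon^2/N)^{1/3}$. Define

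$$
P_\sigma=\frac\epsilon d\sum_j\big[(1+t)\mu_{j,\sigma_j}+\mu_{j,-\sigma_j}\big]+\big(1-(2+t)\epsilon\big)\mu_0 .
$$

The last coefficient is at least $0.7$, so Assumption 4 gives $R_{\min}=R(h_\sigma)=\epsilon$. Below, the cell measures are multiplied by the law of $z$ without change of notation.

Given a support list with region $A$, set $\hat\sigma_j=-$ if $\mu_{j,+}(A)=1$, and $\hat\sigma_j=+$ otherwise. For an integer $r\ge2$, put

$$
m_j=\lambda\,\mu_{j,\sigma_j}(A),\qquad b=\frac{(1+t)^r-1}r-t\le2^rt^2,\qquad Y_j=\mathbf 1\{\hat\sigma_j=\sigma_j\}\,e^{-bm_j}.
$$

Consider the event in the theorem, with $a<1$. On it, Assumption 3 gives $\mathbb P_\sigma(A)=V(x^*)\le1/5<0.7/3$. By Assumption 4(ii) and covering, $A$ has full measure in some cell of every pair, and hence in $\Omega_{j,-\hat\sigma_j}$.

Let $W$ be the number of indices with $\hat\sigma_j\ne\sigma_j$. Then

$$
\lambda tW+\sum_{j:\,\hat\sigma_j=\sigma_j}m_j\le N\big(V(x^*)-\epsilon\big)\le a\lambda td .
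$$

Multiplying by $t^2$, and using $\lambda t^3=1$ and $1-e^{-u}\le u$, we obtain

$$
\sum_jY_j\ge(1-2^ra)\,d. \tag{11}
$$

*Poisson sampling.* Mixing (8) over a Poisson sample size shows that, for a Poisson sample of finite intensity $\Pi$, the support list has law

$$
\frac1{k!}\,e^{-\Pi(A(B))}\,\Pi^k(\mathrm dB),\qquad B\in\mathcal S_k. \tag{12}
$$

Take $\Pi=N\mathbb P_\sigma$. Fix $J\subseteq\{1,\dots,d\}$, and let $\mathbb E^\circ$ refer to the intensity obtained by lowering the masses of the cells $\Omega_{j,\sigma_j}$, $j\in J$, to $\lambda$. This intensity does not depend on $\sigma_J$.

Let $k_J$ count the list elements in those cells, and put $m_J=\sum_{j\in J}m_j$. By (12), multiplying these masses by $u$ has likelihood ratio $L(u)=u^{k_J}e^{-(u-1)m_J}$. The definition of $b$ gives $L(1+t)e^{-bm_J}=L((1+t)^r)^{1/r}$. Since $\mathbb E^\circ L(u)=1$, Hölder's inequality yields

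$$
\mathbb E_\sigma\prod_{j\in J}Y_j=\mathbb E^\circ\Big[\mathbf 1\{\hat\sigma_J=\sigma_J\}\,L\big((1+t)^r\big)^{1/r}\Big]\le\mathbb P^\circ\{\hat\sigma_J=\sigma_J\}^{1-1/r}.
$$

Let $\sigma$ be uniform. By Jensen's inequality, $\mathbb E\prod_{j\in J}Y_j\le q^{|J|}$, where $q=2^{-(1-1/r)}$.

For $\vartheta\ge1$ we have $\vartheta^{Y_j}\le1+(\vartheta-1)Y_j$. Expanding the product gives $\mathbb E\,\vartheta^{\sum_jY_j}\le(1+\vartheta q)^d$. The probability of (11) is therefore at most

$$
\big[\vartheta^{2^ra}(q+1/\vartheta)\big]^d .
$$

Choose $r$ with $q<2^{-\kappa}$, then $\vartheta$ large, and then $a$ small. This makes the bound at most $2^{-\kappa d}$.

*Return to a fixed sample size.* With $n=N-k$ and $\mu=N(1-\mathbb P_\sigma(A))$, the ratio of (8) to (12) is

$$
\frac{N!\,e^N}{N^N}\cdot\frac{\mu^ne^{-\mu}}{n!}.
$$

The second factor is at most $(2e\mu)^{-1/2}$. Indeed, $c_n=\sup_\mu\mu^{n+1/2}e^{-\mu}/n!$ satisfies $c_0=(2e)^{-1/2}$ and

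$$
\frac{c_n}{c_{n-1}}=\frac1n\exp\int_{n-1/2}^{n+1/2}\ln u\,\mathrm du\le1 .
$$

The first factor is at most $\sqrt{2\pi N}\,e^{1/(12N)}$. On our event, $\mu\ge4N/5$ and $N\ge10$, so the ratio is below $5/4$. This proves (i).

*Proof of (ii).* Use two rounds, with the observation included in the type. Retain every scenario with $z_1\le\alpha$. Let $h^*$ be the first element of $\mathcal H$ that minimizes the number of errors on these scenarios. In the second round, retain exactly the errors of $h^*$.

Theorem 1 gives a safe design with $V(x^*)=\alpha+(1-\alpha)R(h^*)$. Empirical error minimization on $m$ observations has expected excess error at most $C'\sqrt{D/(m+1)}$, with $C'$ an absolute constant (Devroye and Lugosi, 2001, Chapters 3 and 4). Here $m$ is binomial and $\mathbb E[1/(m+1)]\le1/(\alpha N)$. Thus

$$
\mathbb E\,V(x^*)\le R_{\min}+\alpha+C'\sqrt{\frac D{\alpha N}} .
$$

Take $\alpha=(D/N)^{1/3}$ if $N\ge D$. For $N<D$ the claim is trivial. ∎
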